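# Deep inverse Rosenblatt transports with frozen tensor-train ranks: convergence and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep inverse Rosenblatt transport approximates a joint density by a composition of triangular maps, each computed from a tensor-train (TT). Its convergence theory assumes that every layer meets a prescribed accuracy, whereas computations often prescribe the TT ranks. We determine what happens when the ranks are frozen and only the number of layers grows. For log-densities in $H^s([0,1]^d)$ with $s\ge 3d+9$, and best TT approximations of any ranks at least two, $L$ equally spaced temperatures give a Hellinger error $\mathcal O(L^{-2s/(2s+d-1)})$. This exponent is sharp for every choice of ranks, so the rate $\mathcal O(1/L)$ obtained under the accuracy assumption is not attained. Continuing at the final temperature removes the loss: $K$ further layers give the sharp rate $\mathcal O(K^{-s/(d-1)})$. The resulting posterior approximations converge uniformly over all observed data.

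## 1. Introduction

A recurring task in Bayesian computation is to sample the posterior of a parameter $\Theta$ for many values of the data $Y$. Cui, Dolgov and Zahm [1] address it by approximating the joint density $\pi$ of $(Y,\Theta)$ once, offline, with the pushforward of a product density under a lower-triangular map. Fixing the data block of this map yields an approximate posterior for any observation. The map is a deep inverse Rosenblatt transport (DIRT) [2], that is, a composition $\mathcal Q_1\circ\cdots\circ\mathcal Q_L$ that follows bridging densities $\pi^0,\dots,\pi^L=\pi$. Each layer comes from a TT approximation of the square root of the next bridging density, pulled back by the layers already built.

The analysis of this construction rests on a **relative accuracy** hypothesis. Let $\mathcal D_{\rm H}(p,q)=\|\sqrt p-\sqrt q\|_{L^2}/\sqrt2$. If every layer reduces the Hellinger distance to its bridging density by a factor $\omega<1$, then by [1, Proposition 3] the final density $p^L$ satisfies

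$$\mathcal D_{\rm H}(p^L,\pi)\le\frac{\omega}{1-\omega}\,\eta(L),\qquad \eta(L)=\max_\ell\mathcal D_{\rm H}(\pi^\ell,\pi^{\ell+1}).\tag{1}$$

For equally spaced temperatures, $\eta(L)=\mathcal O(1/L)$. Nothing bounds the ranks that this hypothesis requires, and most experiments in [1] fix the ranks instead.

We ask whether the algorithm converges with **frozen ranks**, and at what rate. Whatever a layer fails to capture is distorted by that layer and passed to the next. The residual could therefore become so rough that no low-rank function correlates with it.

We show that this does not happen. Suppose $\log\pi$ lies in a ball of $H^s([0,1]^d)$. Take $L$ temperatures, with $L$ sufficiently large, followed by $K$ layers at the final temperature. Then rank two already gives

$$\mathcal D_{\rm H}(p^{L+K},\pi)\le C\min\big\{L^{-2s/(2s+d-1)},\ K^{-s/(d-1)}\big\}.\tag{2}$$

For every fixed choice of ranks, the first rate is sharp up to a logarithmic factor when $K=0$, and the second is sharp when $K\ge L$. Hence (1) cannot hold with a uniform $\omega<1$. Refining the temperatures alone gives less than first order in the worst case, while spending half of the layers at the final temperature gives order $s/(d-1)$.

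The closest earlier results are (1), the accumulation bounds of [2], and their extension to $\alpha$-divergences in [3]; see also [4] for polynomial layers. These analyses take the accuracy of each layer as an input. The greedy lazy maps of [5] converge weakly, without a rate. To our knowledge, no convergence result was available for DIRT with fixed ranks.

Several ideas come from elsewhere. Energy recursions are classical for greedy sums [6,7], and carrying a truncation residual forward is known in optimization as error feedback [8]. Uschmajew [9] observed that best tensor approximations inherit the smoothness of their target. Our lower bound adapts the averaging argument for the cup game [10] to singular values. The main work here is to control the nonlinear transport of the residual through arbitrarily many layers.

Section 2 defines the algorithm. Section 3 proves its convergence, and Section 4 proves the lower bounds. Section 5 treats online inference. The lemmas are proved in the Appendix.

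## 2. From tensor-trains to frozen-rank layers

We write $x=(y,\theta)\in\Omega=[0,1]^d$, with $d\ge2$, and fix an integer $s\ge3d+9$. The $L^2$ norm and scalar product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\bar v=\int v$. We also use

$$\|v\|_j^2=\|v\|^2+\sum_{k=1}^d\sum_{i=1}^j\|\partial_k^iv\|^2,\qquad \|v\|_\vee=\sup_{\|u_k\|=1}\langle v,u_1\otimes\cdots\otimes u_d\rangle .$$

The first norm is equivalent to that of $H^j(\Omega)$ [11]. The second is the injective norm. We freely use Sobolev embeddings, the Gagliardo–Nirenberg inequalities, and the Moser estimates [12]

$$\|uv\|_j\le C(\|u\|_\infty\|v\|_j+\|u\|_j\|v\|_\infty),\qquad \|\Psi(u)\|_j\le C(\Psi,\|u\|_\infty)\|u\|_j ,$$

where $\Psi$ is smooth and $\Psi(0)=0$.

### 2.1. Rosenblatt transport

A positive $C^1$ density $p$, with marginals $p_{1:k}$, has the Rosenblatt transport

$$\mathcal F[p]_k(x)=\int_0^{x_k}\frac{p_{1:k}(x_{1:k-1},x_k')}{p_{1:k-1}(x_{1:k-1})}\,\mathrm dx_k' ,\qquad k=1,\dots,d.$$

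It is the only increasing lower-triangular diffeomorphism of $\Omega$ that pushes $p$ to the uniform density. Pullbacks are denoted by $\mathcal T^\sharp p=(p\circ\mathcal T)\det D\mathcal T$.

We take the reference density to be uniform. Any smooth positive product reference on a box, such as the truncated normal used in [1], reduces to this case by a diagonal change of variables. This change acts on square roots as a tensor product of unitary operators, so it preserves ranks and best approximations.

### 2.2. Layers with frozen ranks

Fix finite ranks $r_1,\dots,r_{d-1}\ge2$. Let $\mathcal M$ be the set of functions $\mathsf G_1(x_1)\cdots\mathsf G_d(x_d)$ with square-integrable cores $\mathsf G_k(x_k)\in\mathbb R^{r_{k-1}\times r_k}$, where $r_0=r_d=1$. This set is weakly closed, so best $L^2$ approximations from it exist [13].

Let $\pi^0=1,\pi^1,\dots,\pi^L=\pi$ be bridging densities, and put $\pi^\ell=\pi$ for $\ell>L$. The first $L$ steps below are the DIRT algorithm of [1], with the tolerance replaced by a rank constraint.

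> **Algorithm 1 (DIRT with frozen ranks).** Set $\mathcal T_0=\mathrm{id}$. For $\ell=0,1,2,\dots$:
> 1. Form $f_\ell=(\mathcal T_\ell^\sharp\pi^{\ell+1})^{1/2}$.
> 2. Choose any best approximation $g_\ell\in\mathcal M$ of $f_\ell$, and set $\hat g_\ell=g_\ell/\|g_\ell\|$.
> 3. Set $\mathcal Q_{\ell+1}=\mathcal F[\hat g_\ell^2]^{-1}$, $\ \mathcal T_{\ell+1}=\mathcal T_\ell\circ\mathcal Q_{\ell+1}$ and $p^{\ell+1}=(\mathcal T_{\ell+1})_\sharp1$.

With $h_\ell=(\mathcal T_\ell^\sharp\pi^\ell)^{1/2}$, we track four functions:

$$e_\ell=h_\ell-1,\qquad z_\ell=f_\ell-1,\qquad a_\ell=\hat g_\ell-1,\qquad b_\ell=z_\ell-a_\ell .$$

They are the inherited error, the error after the bridging step, the correction and the residual. We have $e_0=0$, and a change of variables gives

$$e_{\ell+1}=\frac{b_\ell}{1+a_\ell}\circ\mathcal Q_{\ell+1},\qquad \|e_{\ell+1}\|=\|b_\ell\|=\sqrt2\,\mathcal D_{\rm H}(p^{\ell+1},\pi^{\ell+1}).\tag{3}$$

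The triangular map $\mathcal T_\ell$ pushes $h_\ell^2$ to $\pi^\ell$. By uniqueness of the Rosenblatt transport,

$$\mathcal T_\ell=\mathcal F[\pi^\ell]^{-1}\circ\mathcal F[h_\ell^2].\tag{4}$$

Thus the regularity of the whole composition is governed by the current error, however many layers it contains.

## 3. Convergence with frozen ranks

### 3.1. Error bounds

**Proposition 1.** *Assume that*

$$\|\log(\pi^{\ell+1}/\pi^\ell)\|_s\le R/L,\qquad 0\le\ell<L.\tag{5}$$

*There exist $C$ and $L_0$, depending only on $d,s,R$, such that the following holds for $L\ge L_0$. In every run of Algorithm 1, all $\hat g_\ell$ are positive, and for all $\ell\ge0$ and $K\ge1$,*

$$\mathcal D_{\rm H}(p^\ell,\pi^\ell)\le CL^{-2s/(2s+d-1)},\qquad \mathcal D_{\rm H}(p^{L+K},\pi)\le CK^{-s/(d-1)} .\tag{6}$$

*Moreover,*

$$\sup_\ell\big(\|e_\ell\|_s+\|z_\ell\|_s\big)\le C,\qquad\sum_{\ell\ge0}\|a_\ell\|_{C^1}\le C.\tag{7}$$

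The proof is given in Section 3.2. The tempered densities $\pi^\ell\propto\exp(\ell V/L)$ satisfy (5) with $R=\|V\|_s+\|V\|_\infty$. For a $C^\infty$ target, the layers at the final temperature therefore converge faster than any power of $K$.

**Remark 1.** The proof uses only two properties of $g_\ell$. It is stationary with respect to each core, and it is at least as accurate as any constant plus one separable function. Exact fixed points of alternating least squares with the second property are therefore covered as well. We do not treat TT-cross or the discretization of the cores. The constants depend on the dimension, and the smoothness threshold is not optimized.

### 3.2. Proof of Proposition 1

The main difficulty is the second bound in (7). We obtain it from a norm adapted to the boundary of the cube. Put $t=d+3$, $q=\lfloor d/2\rfloor+2$, and

$$\mathcal A_k=-\partial_k\,x_k(1-x_k)\,\partial_k,\qquad B=I+\sum_k\mathcal A_k^t,\qquad\|v\|_*^2=\langle v,Bv\rangle .$$

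The differential operator $B$ has order $2t$. It is symmetric on $H^{2t}$ without boundary conditions, and it is diagonal in the Legendre basis. Note that $H^q\subset C^1$.

**Lemma 1.** *For $v,w\in H^s$ and $1\le j\le s$:*

- *(a) $|\langle v,w\rangle|\le C\|v\|_\vee\|w\|_d$. For a function of two variables, the nuclear norm satisfies $\|w\|_{\rm nuc}\le C\|w\|_1$.*
- *(b) $\|v\|\le C\|v\|_\vee^{2j/(2j+d-1)}\|v\|_j^{(d-1)/(2j+d-1)}$.*
- *(c) $\|v\|_q\|v\|_{2t}\le C\|v\|_\vee\|v\|_{s-1}$.*
- *(d) $\|v\|_{C^1}\le C\|v\|_*$.*

**Lemma 2.** *Let $f=1+z\in H^s$ satisfy $\|f\|=1$, with $\|z\|_d$ sufficiently small. Let $g\in\mathcal M$ be a best approximation of $f$, and put $a=g/\|g\|-1$ and $b=z-a$. Then $g\in H^s$ and $0\le\|g\|^{-1}-1\le\|z\|^2$. Furthermore,*

$$\|b\|^2\le\|z\|^2-\tfrac14\|z\|_\vee^2,\qquad\|Ab\|^2\le\|Az\|^2-\tfrac12\|Aa\|^2\tag{8}$$

*for $A=\partial_k^i$ with $1\le i\le s$, and for $A=\mathcal A_k^{t/2}$. For $\bullet\in\{1,\dots,s,*\}$,*

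$$\|b\|_\bullet^2+c\|a\|_\bullet^2+\tfrac14\|z\|_\vee^2\le\|z\|_\bullet^2 .\tag{9}$$

*Neither $c>0$ nor the smallness threshold depends on the ranks.*

**Lemma 3.** *Let $a\in H^s$ satisfy $1+a>0$, $\|1+a\|=1$ and $\|\log(1+a)\|_{C^1}\le\Lambda$. Let $\Phi$ be $\mathcal F[(1+a)^2]$ or its inverse. With $C=C(d,s,\Lambda)$, we have $\|\Phi-\mathrm{id}\|_{C^i}\le C\|a\|_{C^i}$ for $i=0,1$. For $v\in H^s$ and $1\le j\le s$,*

$$\|v\circ\Phi\|_j\le(1+C\|a\|_{C^1})\|v\|_j+C\|v\|_{C^1}\|a\|_j .$$

These lemmas are proved in Appendix A.

*Proof of Proposition 1.* Write $\zeta_\ell=\|z_\ell\|_\vee$. Put $\Delta_\ell=1/L$ for $\ell<L$, and $\Delta_\ell=0$ otherwise. We prove by induction on $n$ that the first $n$ layers are well defined and that

$$e_\ell\in H^s,\qquad\|e_\ell\|_{s-1}\le\delta\qquad(0\le\ell\le n).\tag{10}$$

The small number $\delta$ is fixed in Step 2, and we take $L\ge1/\delta$. The constants do not depend on $\delta$, $L$, $n$ or the ranks. Assume (10), which holds for $n=0$, and let $\ell\le n$.

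*Step 1: one layer.* By (4), $f_\ell=h_\ell\exp(w_\ell)$, where

$$w_\ell=\tfrac12\log(\pi^{\ell+1}/\pi^\ell)\circ\mathcal F[\pi^\ell]^{-1}\circ\mathcal F[h_\ell^2].$$

Condition (5) gives $\|\log\pi^\ell\|_s\le R$. Two applications of Lemma 3, followed by the Moser estimates, yield

$$\|z_\ell-e_\ell\|_j\le C\Delta_\ell(1+\|e_\ell\|_j),\qquad j\in\{s-1,s\}.\tag{11}$$

In particular $\|z_\ell\|_{s-1}\le C\delta$, so Lemma 2 applies. It gives $\|a_\ell\|_j+\|b_\ell\|_j\le C\|z_\ell\|_j$ for $j\le s$. For small $\delta$ we get $\hat g_\ell\ge1/2$, and the next layer is well defined. From (3), the Moser estimates and Lemma 3,

$$\|e_{\ell+1}\|_j\le(1+C\|a_\ell\|_{C^1})\|b_\ell\|_j+C\|b_\ell\|_{C^1}\|a_\ell\|_j ,\tag{12}$$

$$\|e_{\ell+1}-b_\ell\|\le C\|a_\ell\|_\infty\|b_\ell\|_{C^1}.\tag{13}$$

*Step 2: the low-order energy.* Since $2t+d\le s-1$, Lemma 1(a) and (11) give

$$\|z_\ell\|_*^2-\|e_\ell\|_*^2\le2\langle z_\ell,B(z_\ell-e_\ell)\rangle\le C\Delta_\ell\zeta_\ell .$$

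The same argument without $B$, combined with (3) and (8), gives

$$\|e_{\ell+1}\|^2\le\|e_\ell\|^2+C\Delta_\ell\zeta_\ell-\tfrac14\zeta_\ell^2 .\tag{14}$$

By (12), $\|e_{\ell+1}\|_{2t}\le C\|z_\ell\|_{2t}$. Hence (13) and Lemma 1(c,d) bound the effect of the transport:

$$\begin{aligned}\|e_{\ell+1}\|_*^2-\|b_\ell\|_*^2&=\langle e_{\ell+1}-b_\ell,\,B(e_{\ell+1}+b_\ell)\rangle\\&\le C\|a_\ell\|_*\|z_\ell\|_q\|z_\ell\|_{2t}\le C\delta\|a_\ell\|_*\zeta_\ell .\end{aligned}$$

Together with (9), these estimates give

$$\|e_{\ell+1}\|_*^2\le\|e_\ell\|_*^2+C\Delta_\ell\zeta_\ell+C\delta\|a_\ell\|_*\zeta_\ell-\tfrac14\zeta_\ell^2-c\|a_\ell\|_*^2 .$$

Fix $\delta$ so small that Young's inequality bounds the right-hand side by $\|e_\ell\|_*^2+C\Delta_\ell^2-\frac c2\|a_\ell\|_*^2$. Summation yields

$$\max_{\ell\le n+1}\|e_\ell\|_*^2+\sum_{\ell\le n}\|a_\ell\|_*^2\le C/L .\tag{15}$$

In particular $\|b_\ell\|_{C^1}\le C\|z_\ell\|_*\le CL^{-1/2}$. By the Cauchy–Schwarz inequality, the terms with $\ell<L$ make a bounded contribution to

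$$S_n=\sum_{\ell\le n}\big(\|a_\ell\|_{C^1}+\|b_\ell\|_{C^1}^2\big).$$

*Step 3: the final temperature.* For $\ell\ge L$ we have $z_\ell=e_\ell$. Suppose the norms $\|e_\ell\|_j$ are uniformly bounded, and put $\gamma=(d-1)/j$. Then (14) and Lemma 1(b) give $\|e_{\ell+1}\|^2\le\|e_\ell\|^2(1-c\|e_\ell\|^\gamma)$. Thus $\|e_\ell\|^{-\gamma}$ increases by at least $c\gamma/2$ at each step, and

$$\|e_{L+K}\|\le CK^{-j/(d-1)} .\tag{16}$$

By (10), this holds with $j=s-1$ for $L+K\le n$. Interpolation then gives

$$\|a_{L+K}\|_{C^1}+\|b_{L+K}\|_{C^1}\le C\|e_{L+K}\|_q\le CK^{-(s-1-q)/(d-1)} .$$

This is summable in $K$, so $S_n\le C$.

*Step 4: the top-order energy.* Square (12) with $j=s$ and apply Young's inequality to the cross term. Since $\|b_\ell\|_{C^1}\le CL^{-1/2}$, for large $L$ we obtain

$$\|e_{\ell+1}\|_s^2\le\big(1+C\|a_\ell\|_{C^1}+C\|b_\ell\|_{C^1}^2\big)\|b_\ell\|_s^2+c\|a_\ell\|_s^2 ,$$

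where $c$ is the constant in (9). By (9) and (11),

$$1+\|e_{\ell+1}\|_s^2\le\big(1+C\Delta_\ell+C\|a_\ell\|_{C^1}+C\|b_\ell\|_{C^1}^2\big)\big(1+\|e_\ell\|_s^2\big).$$

Since $S_n\le C$, it follows that $\|e_{n+1}\|_s\le C$. Interpolating with (15) gives $\|e_{n+1}\|_{s-1}\le CL^{-1/(2s)}$, which is at most $\delta$ for $L\ge L_0$. This closes the induction and proves (7).

*Step 5: the rates.* We can now take $j=s$ in (16), which is the second bound in (6). For the first, let $C$ be the constant in (14). If $\zeta_\ell\ge4C/L$, then $\|e_{\ell+1}\|\le\|e_\ell\|$. Otherwise, Lemma 1(b) gives $\|e_{\ell+1}\|\le\|z_\ell\|\le C'L^{-2s/(2s+d-1)}$. Since $e_0=0$, the bound holds for all $\ell$. ∎

## 4. Optimality of the rates

### 4.1. Lower bounds

**Proposition 2.** *Fix $d$, $s$ and the ranks, and use the tempered densities $\pi^\ell\propto\exp(\ell V/L)$, $\ell\le L$. There exist $c>0$ and $L_1$ such that the following holds for $L\ge L_1$.*

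*(i) There is a smooth $V$ with $\|V\|_s\le1$ for which every run of Algorithm 1 satisfies*

$$\mathcal D_{\rm H}(p^L,\pi)\ge c\,(L\log^{16}L)^{-2s/(2s+d-1)} .$$

*(ii) For each $K\ge0$, there is a smooth $V$ with $\|V\|_s\le1$ for which every run satisfies*

$$\mathcal D_{\rm H}(p^{L+K},\pi)\ge c\,(L+K)^{-s/(d-1)} .$$

The proof is given in Section 4.2. These are worst-case bounds, in which $V$ depends on the number of layers. Comparing (i) with (1) shows that any valid relative accuracy for those targets satisfies

$$1-\omega\le CL^{-(d-1)/(2s+d-1)}\log^{16}L .$$

The mechanism behind (i) is a competition for rank. Each temperature step renews a few smooth components of the error, at a size of about $1/L$, and the layer spends its rank on them. A component with smaller injective norm is then never corrected, although its $L^2$ norm may be much larger than $1/L$. At the final temperature, this competition stops.

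### 4.2. Proof of Proposition 2

From now on, constants may depend on the ranks. Successive singular value decompositions (SVDs) write a TT as a sum of at most $r_1\cdots r_{d-1}$ orthogonal separable terms. Therefore

$$|\langle v,g\rangle|\le C\|v\|_\vee\|g\|\quad\text{for every TT $g$ with ranks at most $r_k+1$.}\tag{17}$$

We view a function of two variables as an operator with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Then $\|\cdot\|$ is its Hilbert–Schmidt norm. We write $\mathcal O_X(\epsilon)$ for a remainder whose norm in $X$ is at most $C\epsilon$.

**Lemma 4.** *For every integer $N\ge1$, there is a smooth $v$ that changes sign under each reflection $x_k\mapsto1-x_k$, vanishes for $x_1\in[\frac14,\frac34]$, and satisfies*

$$\|v\|_s\le\tfrac12,\qquad\|v\|=c_0N^{-s},\qquad\|v\|_\vee\le CN^{-s-(d-1)/2},\qquad\|v\|_{C^j}\le CN^{j-s}\quad(j\le2).$$

The next lemma shows that the competition for rank never pauses.

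**Lemma 5.** *Let $\lambda=\log L$, $\kappa=C_0\lambda^{-3}$ and $r\ge2$. Let $\mathsf M$ be a symmetric operator on $L^2(0,1)$ of rank $r-1$, whose nonzero singular values are at least $\lambda^5$. Let $\phi$ be a unit vector in its kernel. For some $n\le L$, let $F_0,\dots,F_n$ be Hilbert–Schmidt operators, and let $G_0,\dots,G_{n-1}$ have rank at most $r$. With $F_{-1}=G_{-1}=0$, assume that*

$$\|F_i-G_i\|^2\le\sum_{j>r}\sigma_j(F_i)^2+\kappa^2\qquad(0\le i<n),$$

$$\|F_i-\mathsf M-\phi\otimes\phi-(F_{i-1}-G_{i-1})\|_{\rm nuc}\le\kappa\qquad(0\le i\le n).$$

*If $L$ is large enough in terms of $C_0$ and $r$, then $\sigma_r(F_n)\ge\lambda^{-2}$.*

These lemmas are proved in Appendix B.

*Proof of Proposition 2(i).* Take $L$ large, and put

$$r=r_1,\qquad\Delta=1/L,\qquad\lambda=\log L,\qquad\tau=\Delta\lambda^{-16},\qquad\vartheta=L^{-2/3},$$

so that $\vartheta^2\le\tau$. Take $v$ from Lemma 4 with $N=\lceil\tau^{-2/(2s+d-1)}\rceil$. Then

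$$\|v\|_\vee\le C\tau,\qquad\|v\|_{C^2}\le C\vartheta,\qquad\|v\|\ge c\,\tau^{2s/(2s+d-1)} .$$

Choose orthonormal functions $\phi_1,\dots,\phi_{r-1}\in C_c^\infty(\frac14,\frac34)$ with mean zero, symmetric about $\frac12$. Define $V=V_0+v$, where

$$V_0=\lambda^{-8}\sum_{j=1}^{r-2}\phi_j(x_1)\phi_j(x_2)+\lambda^{-13}\phi_{r-1}(x_1)\phi_{r-1}(x_2).$$

For large $L$, $\|V\|_s\le1$. Call a function *even* if it is invariant under each of the reflections in $x_1$ and $x_2$. We shall show that $g_0,\dots,g_{L-1}$ are even. Then $p^L$ is even, and $\sqrt2\,\mathcal D_{\rm H}(p^L,\pi)$ is at least the norm of the part of $\sqrt\pi$ that is odd in $x_1$. This part is proportional to $\exp(V_0/2)\sinh(v/2)$ and has norm at least $c\|v\|$, which proves (i).

*Step 1: linearization.* By Proposition 1, (9) and interpolation, $e_i,z_i,a_i,b_i$ are $\mathcal O(\vartheta)$ in $H^{q+1}\subset C^2$. Indeed, $2(s-q-1)/(2s+d-1)\ge2/3$. Hence (3) gives $e_i=b_{i-1}+\mathcal O_{C^1}(\vartheta^2)$, with $b_{-1}=0$. For $i<L$,

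$$f_i=h_i\exp\big(\tfrac\Delta2(V\circ\mathcal T_i-c_i)\big),$$

where $c_i$ is the mean of $V$ under an intermediate tempered density. Since $\int V=0$, we have $c_i=\mathcal O(\lambda^{-16})$. By (4), $\mathcal T_i=\mathrm{id}+\mathcal O_{C^1}(\lambda^{-8})$, so $V\circ\mathcal T_i=V_0+\mathcal O_{C^1}(\lambda^{-16})$. Therefore

$$f_i=1+\tfrac\Delta2V_0+b_{i-1}+\mathcal O_{C^1}(\tau).\tag{18}$$

Now fix $\ell<L$, assume that $g_0,\dots,g_{\ell-1}$ are even, and let $i\le\ell$. The map $\mathcal T_i$ commutes with both reflections. Splitting the exponential of $v$ into hyperbolic cosine and sine gives $f_i=f_i^++f_i^-$, where $f_i^+$ is even and $f_i^-$ is odd in both $x_1$ and $x_2$. We split $h_i$ in the same way.

*Step 2: the odd part has a small injective norm.* Put $\beta_i=i/L$. We have $f_i^-=\frac12\beta_{i+1}\,v\circ\mathcal T_i+\mathcal O_{L^\infty}(\vartheta^2)$. Let $\Psi$ be the inverse Rosenblatt transport of the density proportional to $\exp(\beta_iV_0)$. By (4), $\mathcal T_i=\Psi+\mathcal O_{L^\infty}(\vartheta)$, so $v\circ\mathcal T_i=v\circ\Psi+\mathcal O_{L^\infty}(\vartheta^2)$.

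Since $v$ and $V_0$ have disjoint supports in $x_1$,

$$v\circ\Psi(x)=v(\Psi_1(x_1),x_2,\dots,x_d).$$

A uniformly bi-Lipschitz change of one variable alters $\|\cdot\|_\vee$ by a bounded factor. Hence

$$\|f_i^-\|_\vee\le C\tau .\tag{19}$$

*Step 3: the even part is almost bivariate.* Let $P$ denote averaging over $x_3,\dots,x_d$, and put $F_i=Pf_i^+$. We claim that

$$\|f_i^+-F_i\|\le C\tau .\tag{20}$$

Put $[u]^2=\sum_{k\ge3}\|\partial_ku\|^2$. For $i<\ell$, set $b_i^+=f_i^+-\hat g_i$. Subtracting $[f_i^-]^2$ from both sides of the second inequality in (8), summed over $k\ge3$, gives

$$[b_i^+]^2+\tfrac12[a_i]^2\le[f_i^+]^2 .$$

We have $h_{i+1}^+=1+(b_i^+/\hat g_i)\circ\mathcal Q_{i+1}$. The first two components of $\mathcal Q_{i+1}$ do not depend on $x_3,\dots,x_d$. The chain rule therefore yields

$$[h_{i+1}^+]\le(1+C\|a_i\|_{C^1})\big([b_i^+]+C\vartheta[a_i]\big)\le\big(1+C\|a_i\|_{C^1}+C\vartheta^2\big)[f_i^+].$$

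Next, for $i\le\ell$,

$$\frac{f_i^+}{h_i^+}=\exp\big(\tfrac\Delta2(V_0\circ\mathcal T_i-c_i)\big)\cdot\frac{\cosh(\beta_{i+1}v/2)}{\cosh(\beta_iv/2)}\circ\mathcal T_i .$$

The first factor is $1+\mathcal O(\Delta)$ and depends only on $x_1,x_2$. The second is $1+\mathcal O_{C^1}(\Delta\vartheta^2)$. Thus $[f_i^+]\le(1+C\Delta)[h_i^+]+C\Delta\vartheta^2$. Iterating from $[h_0^+]=0$, and using (7) and $L\vartheta^2\le1$, we obtain $[f_i^+]\le C\vartheta^2$. The Poincaré inequality gives (20).

*Step 4: the next layer is even.* Split $g_i$ into parts $g_i^{\pm\pm}$ according to parity in $x_1$ and $x_2$. Each part belongs to $\mathcal M$. Comparing $g_i$ with the competitor $g_i^{++}$, and using (17) and (19), gives

$$\|g_i^{+-}\|^2+\|g_i^{-+}\|^2+\|g_i^{--}\|^2\le2\langle f_i^-,g_i^{--}\rangle\le C\tau\|g_i^{--}\| .\tag{21}$$

The rank-$r$ truncated SVD of $F_i$ is another even competitor. Comparing with it, and using (20) and $C\tau\|g_i^{--}\|-\|g_i^{--}\|^2\le C'\tau^2$, gives

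$$\|F_i-G_i\|^2\le\sum_{j>r}\sigma_j(F_i)^2+C\tau^2,\qquad G_i:=Pg_i^{++}.\tag{22}$$

Take the even part of (18) and apply $P$. Since $\hat g_i-g_i=\mathcal O_{C^1}(\vartheta^2)$, Lemma 1(a) yields, with $F_{-1}=G_{-1}=0$,

$$F_i=1+\tfrac\Delta2V_0+(F_{i-1}-G_{i-1})+\mathcal O_{\rm nuc}(\tau),\qquad i\le\ell .$$

After division by $\Delta\lambda^{-13}/2$, this identity and (22) are the hypotheses of Lemma 5, with $\phi=\phi_{r-1}$. Hence $\sigma_r(F_\ell)\ge\lambda\tau/2$. Mirsky's inequality $\sum_j(\sigma_j(F)-\sigma_j(G))^2\le\|F-G\|^2$ and (22) then give $\sigma_r(G_\ell)\ge\lambda\tau/4$.

View $g_\ell$ as an operator from $L^2(x_2,\dots,x_d)$ to $L^2(x_1)$. It has rank at most $r$, and its block $g_\ell^{++}$ satisfies $\sigma_r(g_\ell^{++})\ge\sigma_r(G_\ell)>0$. The Schur complement therefore vanishes, so $g_\ell^{--}=g_\ell^{-+}(g_\ell^{++})^\dagger g_\ell^{+-}$. It follows that

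$$\|g_\ell^{--}\|\le\frac2{\lambda\tau}\big(\|g_\ell^{+-}\|^2+\|g_\ell^{-+}\|^2\big).$$

For large $L$, this and (21) force all three parts to vanish. Thus $g_\ell$ is even, and the induction is complete. ∎

*Proof of Proposition 2(ii).* Put $n=L+K$. Take $V=v$ from Lemma 4, with $N=\lceil(C_1n)^{1/(d-1)}\rceil$ and $C_1$ large. We have

$$\|z_\ell-e_\ell\|=\|\sqrt{\pi^{\ell+1}}-\sqrt{\pi^\ell}\|\le C\Delta_\ell\|v\|,\qquad\|e_{\ell+1}\|\le\|z_\ell\| .$$

Hence $\|z_\ell\|\le C\|v\|$, and summing (8) gives $\sum_\ell\zeta_\ell^2\le C\|v\|^2$. The inequality $\|b_\ell\|\le\|z_\ell\|$ and (17) give

$$\|a_\ell\|^2\le2\langle z_\ell,a_\ell\rangle\le C\zeta_\ell\|a_\ell\| .$$

Therefore $\sum_{\ell<n}\|a_\ell\|\le C\sqrt n\,\|v\|$.

By (7), interpolation and (4), the functions $e_\ell$, $a_\ell$ and $\mathcal T_\ell-\mathrm{id}$ are $\mathcal O_{C^1}(N^{q-s})$. A change of variables and (17) yield

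$$\big|\langle\log(1+a_\ell)\circ\mathcal T_\ell^{-1},v\rangle\big|\le|\langle a_\ell,v\rangle|+CN^{q+1-2s}\|a_\ell\|\le CN^{-(d-1)/2}\|v\|\,\|a_\ell\| .$$

Since $\log p^n=2\sum_{\ell<n}\log(1+a_\ell)\circ\mathcal T_\ell^{-1}$, we obtain

$$\langle\log p^n,v\rangle\le CC_1^{-1/2}\|v\|^2\le\tfrac12\|v\|^2 .$$

On the other hand, $\langle\log\pi,v\rangle=\|v\|^2$. Hence $\|\log(\pi/p^n)\|\ge\|v\|/2$. Both densities are uniformly bounded below, so $\mathcal D_{\rm H}(p^n,\pi)\ge c\|v\|\ge c'n^{-s/(d-1)}$. ∎

## 5. Online inference

In [1], a Hellinger bound on the joint density is converted into a posterior error bound that holds with high probability over the data. The regularity estimate (7) gives a bound for every data set.

**Proposition 3.** *Under the assumptions of Proposition 1, let $p=p^{L+K}$, and let $\mathcal E$ be the minimum in (2). Then*

$$\sup_{y,\theta}\left|\frac{\pi_{\Theta|Y=y}(\theta)}{p_{\Theta|Y=y}(\theta)}-1\right|\le C\,\mathcal E^{1-d/(2s)} .$$

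*Proof.* We have $\pi/p=(1+e_{L+K})^2\circ\mathcal T_{L+K}^{-1}$. The inequality $\|e\|_\infty\le C\|e\|^{1-d/(2s)}\|e\|_s^{d/(2s)}$, with (6) and (7), gives $|\pi/p-1|\le C\mathcal E^{1-d/(2s)}$. The ratio of the $Y$-marginals is an average of $\pi/p$. It therefore obeys the same bound and stays bounded away from zero. Dividing the two ratios proves the claim. ∎

The importance weights used in [1] to correct the conditional samples thus tend to one uniformly in the observation, even with layers of rank two.

## Appendix A. Proofs of the lemmas in Section 3

### A.1. Proof of Lemma 1

Expand $v=\sum_\nu P_\nu(x_{1:d-1})\,v_\nu(x_d)$ in orthonormal Legendre polynomials. Then $\|v_\nu\|\le\|v\|_\vee$, and by [14],

$$\sum_\nu(1+|\nu|)^{2j}\|v_\nu\|^2\le C\|v\|_j^2 .$$

For $2j>d-1$, the Cauchy–Schwarz inequality gives $\sum_\nu\|w_\nu\|\le C\|w\|_j$. This proves (a).

Splitting the expansion at degree $N$ gives $\|v\|^2\le N^{d-1}\|v\|_\vee^2+CN^{-2j}\|v\|_j^2$. The choice $N=\lceil(\|v\|_j/\|v\|_\vee)^{2/(2j+d-1)}\rceil$ proves (b).

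Put $j=s-1$. By (b) and interpolation,

$$\|v\|_q\|v\|_{2t}\le C\|v\|_\vee^\xi\|v\|_j^{2-\xi},\qquad\xi=\frac{4j-2q-4t}{2j+d-1}.$$

We have $\xi\ge1$, because $2j\ge6d+16>2q+4t+d-1$. Since $\|v\|_\vee\le\|v\|_j$, (c) follows.

Finally, a $d$-variate orthonormal Legendre polynomial satisfies $\|P_\nu\|_{C^1}^2\le C(1+|\nu|)^{d+4}$. Its eigenvalue for $B$ is at least $c(1+|\nu|)^{2t}$. The series $\sum_{\nu\in\mathbb N_0^d}(1+|\nu|)^{d+4-2t}$ converges, which proves (d). ∎

### A.2. Proof of Lemma 2

Freeze every core of $g$ except the $k$-th. The resulting functions form a subspace $L^2(x_k)\otimes\mathcal U_k$ of $\mathcal M$, with $\mathcal U_k$ finite-dimensional. Hence $g=(I\otimes P_k)f$, where $P_k$ is an orthogonal projector in the other variables. An operator $A$ acting on $x_k$ commutes with this projector. Thus $Ag\in L^2$ and $Ag\perp A(f-g)$. In particular $g\in H^s$. Also, $\langle f,g\rangle=\|g\|^2$ and $\|f-g\|^2=1-\|g\|^2$.

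The normalization of $f$ gives $\bar z=-\|z\|^2/2$. By Lemma 1(a), $\|z\|^2\le\|z\|_\vee$ when $\|z\|_d$ is small. Therefore $\|f-\bar f\|_\vee\ge\|z\|_\vee/2$. A constant plus a separable function belongs to $\mathcal M$. Comparing $g$ with $\bar f$ plus the best separable approximation of $f-\bar f$ gives

$$\|g\|^2\ge\bar f^2+\tfrac14\|z\|_\vee^2 .$$

Hence $\|g\|\ge\bar f+\frac18\|z\|_\vee^2$. The first inequality in (8) follows, because $\|b\|^2=2-2\|g\|$ and $\|z\|^2=2-2\bar f$.

Put $\kappa=\|g\|^{-1}-1$, so that $0\le\kappa\le\|z\|^2\le1/3$. We have $b=(f-g)-\kappa g$ and $A1=0$. Orthogonality gives

$$\|Ab\|^2=\|Af\|^2-(1-\kappa^2)\|Ag\|^2=\|Az\|^2-\frac{1-\kappa}{1+\kappa}\|Aa\|^2 ,$$

which proves the second inequality in (8).

Finally, $\|a\|\le2\|z\|\le1$ and $\bar a=-\|a\|^2/2$, so $\|a\|\le2\|a-\bar a\|$. By the Poincaré inequality, or the spectral gap of $\sum_k\mathcal A_k^t$, the terms $\|Aa\|^2$ control $\|a\|^2$. Summing the inequalities in (8) gives (9). ∎

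### A.3. Proof of Lemma 3

Write $\mathcal F=\mathcal F[(1+a)^2]$. Partial integration is bounded on $C^0$, $C^1$ and $H^j$. The formula for $\mathcal F$ and the Moser estimates give $\|\mathcal F-\mathrm{id}\|_X\le C\|a\|_X$ in each of these spaces. The matrix $D\mathcal F$ is triangular with a diagonal bounded below. This gives the $C^0$ and $C^1$ bounds for $\mathcal F^{-1}$.

Put $\mathsf N=D\mathcal F-I$ if $\Phi=\mathcal F$, and $\mathsf N=(D\mathcal F)^{-1}-I$ otherwise. In both cases, $\|\mathsf N\|_\infty\le C\|a\|_{C^1}$ and $\|\mathsf N\|_{n-1}\le C\|a\|_n$ for $1\le n\le s$. By approximation, we may assume that $a$ and $v$ are smooth.

The chain rule writes $\partial_k^n(v\circ\Phi)-(\partial_k^nv)\circ\Phi$ as a sum of products

$$D^iv\cdot D^{m_1}\mathsf N\cdots D^{m_p}\mathsf N,\qquad i,p\ge1,\qquad(i-1)+m_1+\dots+m_p=n-1,$$

in which some factors are composed with $\Phi$. This composition changes Lebesgue norms by bounded factors. For $n\ge2$, apply Hölder's inequality together with

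$$\|D^mu\|_{L^{2(n-1)/m}}\le C\|u\|_\infty^{1-m/(n-1)}\|u\|_{n-1}^{m/(n-1)},$$

for $u=Dv$ and $u=\mathsf N$. With $\xi=(i-1)/(n-1)$, each product has $L^2$ norm at most

$$C\big(\|a\|_{C^1}\|v\|_n\big)^\xi\big(\|v\|_{C^1}\|a\|_n\big)^{1-\xi}\le C\big(\|a\|_{C^1}\|v\|_n+\|v\|_{C^1}\|a\|_n\big).$$

For $n=1$, this bound is immediate. The leading terms satisfy $\|u\circ\Phi\|\le(1+C\|a\|_\infty)\|u\|$ by a change of variables. The triangle inequality completes the proof. ∎

## Appendix B. Proofs of the lemmas in Section 4

### B.1. Proof of Lemma 4

Place $N$ disjoint rescaled copies of a smooth bump in $(0,\frac14)$. Extend each oddly about $\frac12$, and normalize it in $L^2$. The resulting orthonormal functions $\chi_1,\dots,\chi_N$ satisfy $\|\chi_i^{(j)}\|_\infty\le CN^{j+1/2}$. Define

$$v=c_0N^{-s-d/2}\sum_{\nu\in\{1,\dots,N\}^d}\xi_\nu\,\chi_{\nu_1}\otimes\cdots\otimes\chi_{\nu_d},\qquad\xi_\nu=\pm1 .$$

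For small $c_0$, all claims except the injective bound follow from the disjoint supports.

For that bound, we use the classical random choice of signs [15]. The pairing of $\xi$ with a fixed product of unit vectors is sub-Gaussian with variance one. Take a union bound over a $1/(2d)$-net of each sphere, with at most $(1+4d)^N$ points per net. This gives signs for which the tensor $\xi$ has injective norm at most $C\sqrt N$. ∎

### B.2. Proof of Lemma 5

*Step 1: reduction to exact truncations.* Fix $i<n$ and omit the index. Write an SVD $G=\sum_{j\le r}\sigma_j\,u_j\otimes w_j$, allowing zero singular values. Let $U$ and $W$ project onto the spans of the $u_j$ and the $w_j$, and put $E=(I-U)F(I-W)$.

Since $UF$ has rank at most $r$ and $\|F-G\|^2=\|F-UF\|^2+\|UF-G\|^2$, near-optimality gives $\|UF-G\|\le\kappa$. Likewise $\|FW-G\|\le\kappa$. Consequently

$$F-G-E=(UF-G)+(I-U)(FW-G)=\mathcal O_{\rm nuc}(\kappa).$$

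Replace the last term of $G$ by the leading singular term of $E$. The result is another competitor of rank at most $r$, and its squared error is at most

$$\|F-G\|^2+\sigma_r^2+2\sigma_r\kappa-\|E\|_{\rm op}^2 .$$

Hence $\|E\|_{\rm op}\le\sigma_r+\kappa$. It follows that $F'=\sum_{j\le r}(\sigma_j+\kappa)\,u_j\otimes w_j+E$ equals $F+\mathcal O_{\rm nuc}(\kappa)$, and that $E$ is obtained from $F'$ by deleting $r$ leading singular terms.

Set $F_n'=F_n$ and $E_{-1}=0$. For $0\le i\le n$, we now have

$$F_i'=\mathsf M+Y_i,\qquad Y_i=E_{i-1}+\phi\otimes\phi+\mathcal O_{\rm nuc}(\kappa).$$

Let $X_i$ be $F_i'$ with $r-1$ leading singular terms deleted, and put $\rho_i=\|X_i\|_{\rm op}$. For $i<n$, we can write $X_i=E_i+\rho_i\,\alpha_i\otimes\gamma_i$, with unit vectors satisfying $E_i^\top\alpha_i=0$ and $E_i\gamma_i=0$. Moreover $\rho_i\ge\|E_i\|_{\rm op}$. We must show that $\rho_n\ge\lambda^{-2}$.

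*Step 2: a logarithmic upper bound.* Let $\mathrm{av}_k$ denote the mean of the $k$ largest singular values. Weyl's inequality gives $\sigma_j(X_i)\le\sigma_j(Y_i)$. Since $\mathrm{av}_k$ is a norm, we obtain, with $X_{-1}=0$,

$$\mathrm{av}_k(X_i)\le\mathrm{av}_k(E_{i-1})+2/k\le\mathrm{av}_{k+1}(X_{i-1})+2/k .$$

Iteration yields

$$\rho_i\le2\sum_{k=1}^{i+1}\frac1k\le3\lambda,\qquad\|Y_i\|_{\rm op}\le4\lambda .\tag{23}$$

*Step 3: removing $\mathsf M$.* Let $\Pi$ project onto $\ker\mathsf M$. Let $U_i$ and $W_i$ project onto the $r-1$ leading left and right singular vectors of $F_i'$. By (23), $\|(I-U_i)\mathsf M\|_{\rm op}\le7\lambda$. The projectors $U_i$ and $I-\Pi$ have equal ranks, so $I-U_i=\Pi+\mathcal O_{\rm op}(\lambda^{-4})$. The same holds for $W_i$. Therefore

$$X_i=(I-U_i)(\mathsf M+Y_i)(I-W_i)=\Pi Y_i\Pi+\mathcal O_{\rm op}(\lambda^{-3}).$$

Similarly, $E_i=(I-U_i)E_i(I-W_i)=\Pi E_i\Pi+\mathcal O_{\rm op}(\lambda^{-3})$. Since $\Pi\phi=\phi$, we conclude that

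$$X_i=E_{i-1}+\phi\otimes\phi+\mathcal O_{\rm op}(\lambda^{-3}).\tag{24}$$

*Step 4: running the recursion backward.* Suppose that $\rho_n<\lambda^{-2}$. Summing (24), for $1\le k\le\min(n+1,14\lambda)$ we obtain

$$\|E_{n-k}-H_k\|_{\rm op}\le\epsilon:=C\lambda^{-2},\qquad H_k=-k\,\phi\otimes\phi+\sum_{i=1}^{k-1}\rho_{n-i}\,\alpha_{n-i}\otimes\gamma_{n-i}.$$

We prove the following by induction on $k\le14\lambda$:

- $k\le n+1$, and $\rho_{n-i}\ge1/4$ for $1\le i<k$.
- In each of the families $(\phi,\alpha_{n-1},\dots,\alpha_{n-k+1})$ and $(\phi,\gamma_{n-1},\dots,\gamma_{n-k+1})$, distinct members have scalar products at most $8\epsilon$ in modulus.

This is trivial for $k=1$. Assume it for $k$. Write $H_k=\mathsf A\mathsf D\mathsf \Gamma^\top$, where the columns of $\mathsf A$ and $\mathsf \Gamma$ are the two families and $\mathsf D=\mathrm{diag}(-k,\rho_{n-1},\dots,\rho_{n-k+1})$. Both Gram matrices are within $8k\epsilon\le1/2$ of the identity. Hence $\|H_k\|_{\rm op}\ge k/2$ and $\|E_{n-k}\|_{\rm op}\ge k/4$. Since $E_{-1}=0$, this implies

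$$k\le n,\qquad\rho_{n-k}\ge k/4 .$$

From $E_{n-k}^\top\alpha_{n-k}=0$ we get $\|H_k^\top\alpha_{n-k}\|\le\epsilon$. The diagonal entries of $\mathsf D$ are at least $1/4$ in modulus, so $|\mathsf A^\top\alpha_{n-k}|\le8\epsilon$. The same argument gives $|\mathsf \Gamma^\top\gamma_{n-k}|\le8\epsilon$. This completes the induction step.

For $k=\lceil13\lambda\rceil$ we obtain $\rho_{n-k}>3\lambda$, which contradicts (23). ∎

## References

1. T. Cui, S. Dolgov, O. Zahm, Scalable conditional deep inverse Rosenblatt transports using tensor-trains and gradient-based dimension reduction, arXiv:2106.04170.
2. T. Cui, S. Dolgov, Deep composition of tensor-trains using squared inverse Rosenblatt transports, Found. Comput. Math. 22 (2022).
3. B. Zanger, O. Zahm, T. Cui, M. Schreiber, Sequential transport maps using SoS density estimation and $\alpha$-divergences, arXiv:2402.17943.
4. T. Cui, S. Dolgov, O. Zahm, Self-reinforced polynomial approximation methods for concentrated probability densities, arXiv:2303.02554.
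5. M. Brennan, D. Bigoni, O. Zahm, A. Spantini, Y. Marzouk, Greedy inference with structure-exploiting lazy maps, NeurIPS (2020).
6. R. DeVore, V. Temlyakov, Some remarks on greedy algorithms, Adv. Comput. Math. 5 (1996).
7. C. Le Bris, T. Lelièvre, Y. Maday, Results and questions on a nonlinear approximation approach for solving high-dimensional partial differential equations, Constr. Approx. 30 (2009).
8. C. Chen, Y. He, P. Li, W. Jia, K. Yuan, Greedy low-rank gradient compression for distributed learning with convergence guarantees, arXiv:2507.08784.
9. A. Uschmajew, Regularity of tensor product approximations to square integrable functions, Constr. Approx. 34 (2011).
10. M. Adler, P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. Goldberg, M. Paterson, A proportionate fair scheduling rule with good worst-case performance, SPAA (2003).
11. K. T. Smith, Inequalities for formally positive integro-differential forms, Bull. Amer. Math. Soc. 67 (1961).
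12. M. E. Taylor, Partial Differential Equations III, Springer, Chapter 13.
13. A. Falcó, W. Hackbusch, On minimal subspaces in tensor representations, Found. Comput. Math. 12 (2012).
14. C. Canuto, A. Quarteroni, Approximation results for orthogonal polynomials in Sobolev spaces, Math. Comp. 38 (1982).
15. J.-P. Kahane, Some Random Series of Functions, 2nd ed., Cambridge University Press (1985).
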